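# A Short Proof of the Fixed-Point Property of an Ordinal Bargaining Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang (2008) constructed an ordinal solution to two-person bargaining problems in which demands are ranked sentences of a finite propositional language. Their main theorem says that, when both demand sets are logically closed, the agreement is a fixed point of mutual prioritized belief revision. The published proof relies on the AGM postulates and on an explicit computation of the two revised belief sets. This paper proves the same theorem, under the same hypotheses, directly from the definitions. Each inclusion of the fixed-point equation follows in a few lines from one elementary fact: a model of the intersection of two logically closed sets is a model of one of them. For closed demand sets, the argument also determines which compatible strategy profiles are fixed points.

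## 1. Introduction

In the bargaining model of Nash (1950), two players cannot reach a non-trivial solution that depends only on the ordering of their utilities (Shapley, 1969). Zhang and Zhang (2008) obtained an ordinal solution in a richer model, where the players' demands are logical sentences and conflict is inconsistency. Their main result, Theorem 2 of that paper, ties this solution to belief revision. Suppose that both demand sets are logically closed, and let each player revise her demands by those that her opponent retains. Then the sentences common to the two revised sets are exactly the consequences of the agreement.

The original proof works out what the two revised sets are. The following example suggests why this can be avoided.

**Example 1** *Player 1 demands $p$ with all its consequences, and player 2 demands $\neg p$ with all its consequences. If both give up their non-tautological demands, neither has anything to revise, and their sets have only tautologies in common. If player 2 gives up nothing, player 1 must revise by the whole of player 2's demand set.*

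For closed demand sets this alternative is general. The demands that a player retains are either consistent with all of her opponent's demands or equivalent to all of her own. In the first case, the opponent's revision discards nothing. In the second, every way of carrying out that revision yields one of the deals from which the solution is built. In neither case is there anything to compute.

Sections 2 and 3 recall the model and the solution. Section 4 proves the theorem. Section 5 draws two further consequences from the proof, and the last two sections discuss earlier work and conclude. The paper is self-contained: it uses the definitions of Zhang and Zhang but none of their lemmas, and no result from the theory of belief revision.

## 2. Demands and Their Revision

### 2.1 Preliminaries

Fix a classical propositional language with finitely many variables. We write $Cn(X)$ for the set of consequences of $X$, and $X+Y$ for $Cn(X\cup Y)$. A set $X$ is *logically closed* if $X=Cn(X)$. Two sets are *equivalent* if they have the same models. The opponent of player $i\in\{1,2\}$ is denoted by $-i$.

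### 2.2 Games and Hierarchies

**Definition 1** *A bargaining game $G=((X_1,\succeq_1),(X_2,\succeq_2))$ gives each player $i$ a consistent set of sentences $X_i$, her demand set, and a total preorder $\succeq_i$ on $X_i$, subject to the following constraint:*

**(LC)** *whenever $\varphi_1,\dots,\varphi_m,\psi\in X_i$ (with $m\ge1$) and $\varphi_1,\dots,\varphi_m\vdash\psi$, we have $\psi\succeq_i\varphi_k$ for some $k$.*

By LC, equivalent demands have the same rank, so a demand set $X$ has finitely many indifference classes. We list these *levels* from highest to lowest as $X^1,X^2,\dots$, and continue the list with empty sets. Put $X^{\le k}=X^1\cup\dots\cup X^k$, with $X^{\le0}=\emptyset$ and $X^{\le\infty}=X$. We make no further use of LC.

### 2.3 Prioritized Revision

Let $X$ be a demand set and $Y$ a consistent set of sentences. Following Nebel (1992), let $X\Downarrow Y$ consist of the sets $H\subseteq X$ such that, for each $k\ge1$, the set $H\cap X^k$ is maximal among the $S\subseteq X^k$ for which
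$$(H\cap X^{\le k-1})\cup S\cup Y\ \text{ is consistent.}$$
The *revision* of $X$ by $Y$ is
$$X\otimes Y=\bigcap_{H\in X\Downarrow Y}(H+Y).$$
We write $\otimes_i$ for the operator determined by the ranking of player $i$. The definition involves $Y$ only through consistency tests, so replacing $Y$ by an equivalent set changes neither $X\Downarrow Y$ nor $X\otimes Y$.

**Observation 1** *Let $Y$ be consistent.*

*(a) $X\Downarrow Y$ is non-empty. Each of its members is consistent with $Y$ and contains $X\cap Y$.*

*(b) If $X^{\le k}\cup Y$ is consistent, where $0\le k\le\infty$, then every member of $X\Downarrow Y$ contains $X^{\le k}$.*

*(c) If $X\cup Y$ is consistent, then $X\Downarrow Y=\{X\}$ and $X\otimes Y=X+Y$.*

**Proof:** (a) Maximal subsets can be chosen level by level, since there are finitely many sentences up to equivalence. The condition at any level beyond the last non-empty one says that $H\cup Y$ is consistent. Adding a sentence of $X^k\cap Y$ to $H\cap X^k$ does not affect consistency with $Y$, so by maximality that sentence is already in $H$.

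(b) At each level $j\le k$, the choice $S=X^j$ passes the consistency test, so it is the only maximal choice.

(c) Take $k=\infty$ in (b). ¶

## 3. The Solution

**Definition 2** *A deal of $G$ is a pair $(D_1,D_2)$ such that, for $i=1,2$,*
$$X_1\cap X_2\subseteq D_i\qquad\text{and}\qquad D_i\in X_i\Downarrow D_{-i}.$$

This is Definition 2 of Zhang and Zhang (2008), written with the symbol $\Downarrow$. Deals exist, because one player may keep everything and leave the other to adapt.

**Observation 2** *If $H\in X_1\Downarrow X_2$, then $(H,X_2)$ is a deal.*

**Proof:** By Observation 1(a), $H$ contains $X_1\cap X_2$ and is consistent with $X_2$. Hence $X_2\in X_2\Downarrow H$ by Observation 1(c). ¶

The *gain index* of a deal is the largest $k\in\{0,1,\dots,\infty\}$ such that $X_i^{\le k}\subseteq D_i$ for both $i$. It takes only finitely many values, so it has a maximum $\pi$ over all deals. The *core* is the pair $(\Phi_1,\Phi_2)=(X_1^{\le\pi},X_2^{\le\pi})$. A deal is a *best deal* if $\Phi_i\subseteq D_i$ for both $i$. The set $\gamma(G)$ of best deals is non-empty by the choice of $\pi$.

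**Definition 3** *The solution of $G$ is the pair $F(G)=(F_1,F_2)$ given by*
$$F_i=\bigcap_{(D_1,D_2)\in\gamma(G)}D_i .$$

Every best deal satisfies $(X_1\cap X_2)\cup\Phi_i\subseteq D_i\subseteq X_i$ and has $D_1\cup D_2$ consistent. Taking intersections gives
$$(X_1\cap X_2)\cup\Phi_i\subseteq F_i\subseteq X_i\quad(i=1,2),\qquad F_1\cup F_2\ \text{is consistent.}\tag{1}$$

## 4. Fixed-Point Property

**Theorem 1** (Zhang & Zhang, 2008, Theorem 2) *Let $G=((X_1,\succeq_1),(X_2,\succeq_2))$ be a bargaining game in which $X_1$ and $X_2$ are logically closed. Then its solution $(F_1,F_2)$ satisfies*
$$F_1+F_2=(X_1\otimes_1F_2)\cap(X_2\otimes_2F_1).\tag{2}$$

The left side is the agreement. The right side is what the players have in common once each has accepted the demands retained by the other.

Throughout this section $X_1$ and $X_2$ are logically closed. The assumption enters only through the following standard fact.

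**Lemma 1** *Every model of $X_1\cap X_2$ is a model of $X_1$ or a model of $X_2$.*

**Proof:** An assignment that falsifies some $\alpha\in X_1$ and some $\beta\in X_2$ also falsifies $\alpha\vee\beta$, which belongs to $X_1\cap X_2$. ¶

The next two lemmas are the two inclusions of (2).

**Lemma 2** *$F_1+F_2\subseteq X_i\otimes_iF_{-i}$ for $i=1,2$.*

**Proof:** By symmetry, take $i=1$. By the definition of $\otimes_1$, it suffices to show that $F_1\subseteq H$ for every $H\in X_1\Downarrow F_2$.

If $X_1\cup F_2$ is consistent, then $H=X_1\supseteq F_1$ by Observation 1(c).

Otherwise, every model of $F_2$ satisfies $X_1\cap X_2$ by (1) but does not satisfy $X_1$, so it satisfies $X_2$ by Lemma 1. As $F_2\subseteq X_2$, the sets $F_2$ and $X_2$ are equivalent. Hence $H\in X_1\Downarrow X_2$, and $(H,X_2)$ is a deal by Observation 2. Now $\Phi_1\cup F_2$ is consistent by (1), so $\Phi_1\subseteq H$ by Observation 1(b). Since also $\Phi_2\subseteq X_2$, the pair $(H,X_2)$ is a best deal. Therefore $F_1\subseteq H$ by Definition 3. ¶

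**Lemma 3** *$(X_1\otimes_1F_2)\cap(X_2\otimes_2F_1)\subseteq F_1+F_2$.*

**Proof:** Let $\varphi$ belong to both revised sets, and let $w$ be any model of $F_1\cup F_2$. By (1) and Lemma 1, $w$ satisfies $X_i$ for some $i$. Thus $w$ is a model of $X_i\cup F_{-i}$, and Observation 1(c) gives $X_i\otimes_iF_{-i}=X_i+F_{-i}$. This set contains $\varphi$, so $w$ satisfies $\varphi$. Hence $F_1\cup F_2\vdash\varphi$. ¶

This completes the proof of Theorem 1.

## 5. Other Fixed Points

The proof never used the maximality of $\pi$, nor the fact that the core has the same depth for both players. It therefore covers asymmetric versions of the solution as well.

**Corollary 1** *Let $X_1$ and $X_2$ be logically closed, and let $0\le a_1,a_2\le\infty$. Suppose that some deal satisfies $X_i^{\le a_i}\subseteq D_i$ for both $i$. Then the componentwise intersection of all such deals satisfies (2).*

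**Proof:** Put $\Phi_i=X_i^{\le a_i}$ and let $\gamma(G)$ be the set of these deals. Then (1) holds, and the proofs in Section 4 apply unchanged. ¶

Zhang and Zhang call a pair $(S_1,S_2)$ a *compatible strategy profile* if $X_1\cap X_2\subseteq S_i\subseteq X_i$ for both $i$ and $S_1\cup S_2$ is consistent. The same reasoning shows which of these pairs are fixed points.

**Corollary 2** *Let $X_1$ and $X_2$ be logically closed. A compatible strategy profile $(S_1,S_2)$ satisfies (2), in place of $(F_1,F_2)$, if and only if $S_i\subseteq X_i\otimes_iX_{-i}$ for each $i$ such that $S_{-i}$ is equivalent to $X_{-i}$.*

**Proof:** The proof of Lemma 3 applies to any compatible profile. Also, $X_i\otimes_iS_{-i}$ is logically closed and contains $S_{-i}$. So (2) holds exactly when $S_i\subseteq X_i\otimes_iS_{-i}$ for both $i$.

If $S_{-i}$ is equivalent to $X_{-i}$, this inclusion is the stated condition. If not, some model of $S_{-i}$ falsifies $X_{-i}$, and so satisfies $X_i$ by Lemma 1. Then $X_i\otimes_iS_{-i}=X_i+S_{-i}\supseteq S_i$, and the inclusion holds automatically. ¶

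In particular, for closed demand sets, every compatible profile in which both players strictly weaken their demands is a fixed point. The closure hypothesis cannot be dropped from Theorem 1, as the next example shows.

**Example 2** *Let $X_1=\{p\wedge q\}$ and $X_2=\{\neg p\wedge q\}$. The deals are $(X_1,\emptyset)$ and $(\emptyset,X_2)$, both of gain index $0$, so the solution is $(\emptyset,\emptyset)$. The left side of (2) contains only tautologies, while the right side is $Cn(X_1)\cap Cn(X_2)=Cn(\{q\})$.*

## 6. Related Work

The fixed-point condition was proposed by Zhang, Foo, Meyer and Kwok (2004). Zhang (2008) showed that it holds for a logic-based solution with closed demand sets, and Zhang and Zhang (2008) developed that work into the form considered here. We know of no later proof, and we compare ours with the journal version.

Zhang and Zhang prove the inclusion of our Lemma 2 in their Lemma 3, by extending $(H,F_2)$ to a best deal. The idea of exhibiting $H$ as a component of a best deal is theirs. In our proof no extension has to be found, since in the only non-trivial case the other component is $X_2$ itself.

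The larger saving is in the opposite inclusion, which occupies their Lemmas 4 and 5. That argument has four steps:

1. It characterizes the depth of the core by a consistency condition (their Lemma 2).
2. It bounds $F_i$ from above, using LC and single-sentence axiomatizations of the upper segments of the hierarchies.
3. It rewrites each revision in terms of the core. This step invokes Nebel's (1992) theorem that prioritized revision of a closed set satisfies the postulates of Alchourrón, Gärdenfors and Makinson (1985).
4. It introduces two further depths, computes both revised sets from them, and intersects the results.

Our Lemma 3 replaces all four steps. The last lines of their argument form a disjunction lying in $X_1\cap X_2$, which is the syntactic counterpart of our Lemma 1. The change here is to use this fact first, and for both inclusions. Their lemmas also give side information that Theorem 1 does not need and that we have not reproved: explicit formulas for the solution and the revised sets, and the inclusion of our Lemma 2 for demand sets that are not closed.

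Our case distinction has a precedent in the work of Meyer, Foo, Kwok and Zhang (2004a, 2004b). They distinguish outcomes in which one agent's demands prevail from those in which both agents concede. They also show that the same rational outcomes arise from mutual concession and from mutual adaptation, with adaptation modeled by AGM revision. Corollary 2 is in the same spirit, but concerns a given profile and the given prioritized operators.

## 7. Conclusion

For two players with logically closed demand sets, the fixed-point property follows from the definitions and the fact that a model of the common demands satisfies all the demands of some player. The proof needs neither the AGM postulates nor a description of the revised sets. It also shows that the property is shared by many outcomes other than the Zhang–Zhang solution. An axiomatic characterization of that solution, which its authors raised as a question, would therefore need conditions beyond the fixed-point equation.
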